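# Online gradients through the Kalman filter: near-cubic cost at fixed accuracy, quartic cost for exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online differentiation of a time-varying Kalman filter with respect to its covariance parameters, where each gradient is due before the next measurement. In state dimension $d$, the sensitivity equations need $O(d^5)$ operations per step. We give a randomized algorithm whose memory and amortized cost per step are $O(d^3/\varepsilon^2)$ up to logarithmic factors, with no stability or observability assumption. With high probability, it returns gradients of increasing functions of the error covariance within a factor $1\pm\varepsilon$, even in closed loop. It returns the log-likelihood gradient, in square-root coordinates, with relative root-mean-square error $\varepsilon$ when the data follow the model and the measurement has dimension at least three. Conversely, a small relative error $\varepsilon$ requires $\Omega(d^3\min(d,\varepsilon^{-2}))$ bits of memory in the worst case. Exact online gradients can be computed in $O(d^4)$ operations per step, which is optimal in an algebraic model of computation.

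## 1 Introduction

The performance of a Kalman filter (KF) depends on three covariance parameters, $P_0$, $Q$ and $R$, which are commonly tuned by gradient methods. When tuning takes place during operation, as in recursive maximum likelihood [3], a new gradient is needed at every step, and storing the whole past is not an option.

The standard tool for this task is still the sensitivity equations [2], or a factored version of them [4]. They run one Riccati-like recursion per scalar parameter, so full covariance matrices cost $O(d^5)$ per step, against $O(d^3)$ for the filter. Parellier, Barrau and Bonnabel [1] removed this gap for a stored record through closed-form backpropagation of a general loss. A smoother-based formula for the likelihood appears in [5], and [6, 7] are recent developments. A backward sweep, however, yields one gradient, and repeating it at time $n$ costs $O(nd^3)$. We ask how much of the speed-up of [1] can be kept online.

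The answer has four parts.

- At fixed accuracy, all of it can be kept, up to logarithms. Our main algorithm has amortized cost $\tilde O(d^3/\varepsilon^2)$ per step for arbitrary time-varying systems. Theorem 1 and Proposition 1 specify the accuracy.
- Its memory is nearly optimal for $d^{-1/2}\le\varepsilon\le c$, where $c$ is a small constant, up to the distinction between real numbers and bits (Theorem 3).
- For exact gradients, a factor $d$ can be kept and no more. The cost is $\Theta(d^4)$ per step in an algebraic model (Theorems 2 and 3).
- For detectable time-invariant systems with nonsingular noises, exact gradients cost $O(d^3)$ per step and $O(d^2)$ memory after preprocessing (Theorem 2).

We know of no earlier improvement on the sensitivity equations with such guarantees for general time-varying systems. Several ingredients are borrowed.

- Blockwise updating of sensitivities is due to Schmidhuber [8] for recurrent networks. Unbiased compression of sensitivities is developed in [9, 10, 11], where time-uniform variance bounds assume contracting dynamics.
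- We use the merging scheme of Bentley and Saxe [12] and randomized Hadamard mixing [14]. Lemma 1 is a purely multiplicative, real version of a theorem of Lancien and Winter [13], whose bound has an additive term.
- The time-invariant algorithm combines Lainiotis' partitioned filter [15] with a Cayley–Hamilton reduction in the spirit of [2]. The algebraic lower bound is a dimension count in the tradition of Winograd [16].

Section 2 sets up the problem, Section 3 presents the algorithmic results, and Section 4 the lower bounds. The theorems are proved in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|v|_P^2=v^TPv$. Costs count operations on real numbers, including square roots and random draws, with ordinary matrix multiplication.

### 2.1 Kalman filter equations

The system is $x_n=F_nx_{n-1}+u_n+w_n$, $y_n=H_nx_n+v_n$, with $x_n\in\mathbb R^d$, $y_n\in\mathbb R^m$, $m\le d$, and known inputs $u_n$. Given $\hat x_0$, $P_0\succeq0$ and noise covariances $Q_n\succeq0$, $R_n\succ0$, the filter computes

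$$
\begin{aligned}
P_n^-&=F_nP_{n-1}F_n^T+Q_n, & z_n&=y_n-H_n(F_n\hat x_{n-1}+u_n),\\
S_n&=H_nP_n^-H_n^T+R_n, & K_n&=P_n^-H_n^TS_n^{-1},\\
P_n&=(I-K_nH_n)P_n^-, & \hat x_n&=F_n\hat x_{n-1}+u_n+K_nz_n .
\end{aligned}
$$

Unless stated otherwise, the data are arbitrary and need not follow the model.

### 2.2 Matrix derivatives

The parameter is a symmetric block-diagonal matrix $\Delta=\operatorname{diag}(\Delta_Q,\Delta_R,\Delta_P)$ of size $q=2d+m$. It changes the covariances into

$$Q_n+U_n\Delta_QU_n^T,\qquad R_n+V_n\Delta_RV_n^T,\qquad P_0+U_0\Delta_PU_0^T,$$

where the square matrices $U_n,V_n$ are part of the input. Gradients are taken at $\Delta=0$. Identity matrices give the static-parameter gradients of [1]. We speak of *square-root coordinates* when $U_nU_n^T=Q_n$, $V_nV_n^T=R_n$ and $U_0U_0^T=P_0$.

Let $\operatorname{proj}$ be the orthogonal projection onto symmetric block-diagonal matrices. It preserves the order $\preceq$ and increases neither $\|\cdot\|_F$ nor $\|\cdot\|_*$.

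### 2.3 Loss function

A *query* at time $n$ is a pair $(W,\lambda)$, with $W$ symmetric. Its answer is

$$G_n(W,\lambda)=\nabla_\Delta\big(\operatorname{tr}(WP_n)+\lambda^T\hat x_n\big).$$

Let $l_n$ be any differentiable function of the variables of step $n$. One step of backpropagation, at cost $O(d^3)$, writes $\nabla l_n$ as $G_{n-1}(W,\lambda)$ plus an explicit term. Differentiating a loss $\sum_nl_n$ online therefore amounts to answering queries as the inputs arrive. By linearity, a query splits into two queries $(W^\pm,0)$ with $W^\pm\succeq0$ and one query $(0,\lambda)$.

For the energy, or negative log-likelihood (NLL), we have $l_n=\log\det S_n+z_n^TS_n^{-1}z_n$. With $c_n=F_n^TH_n^TS_n^{-1}z_n$, its query is $(W^+-W^-,\lambda)$, where

$$W^+=F_n^TH_n^TS_n^{-1}H_nF_n,\qquad W^-=c_nc_n^T,\qquad\lambda=-2c_n.\tag{1}$$

### 2.4 Forward vs backward

Let $A_n=(I-K_nH_n)F_n$ and

$$B_n=[(I-K_nH_n)U_n,\ -K_nV_n,\ 0],\qquad b_n=[H_nU_n,\ V_n,\ 0]^TS_n^{-1}z_n,$$

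with $B_0=[0,0,U_0]$ and $b_0=0$. Differentiating the filter gives $\delta K_n\,S_n=(I-K_nH_n)\delta P_n^-H_n^T-K_n\delta R_n$, and the sensitivity equations

$$\delta P_n=A_n\delta P_{n-1}A_n^T+B_n\Delta B_n^T,\qquad
\delta\hat x_n=A_n(\delta\hat x_{n-1}+\delta P_{n-1}c_n)+B_n\Delta b_n .$$

For $k\le n$, define

$$\Phi_{n,k}=A_n\cdots A_{k+1},\quad\Gamma_{n,k}=\Phi_{n,k}B_k,\quad
\rho_{n,k}=\sum_{j=k+1}^n\Phi_{j-1,k}^Tc_j,\quad\omega_{n,k}=b_k+B_k^T\rho_{n,k}.$$

By induction, $\delta P_n=\sum_k\Gamma_{n,k}\Delta\Gamma_{n,k}^T$ and $\delta\hat x_n=\sum_k\Gamma_{n,k}\Delta\omega_{n,k}$. Hence

$$G_n(W,\lambda)=\operatorname{proj}\sum_{k=0}^n\big(\Gamma_{n,k}^TW\Gamma_{n,k}+\Gamma_{n,k}^T\lambda\,\omega_{n,k}^T\big).\tag{2}$$

Backpropagation evaluates this sum for one query. The forward method tabulates it for all queries.

Errors will be measured with

$$\Pi_n=\sum_{k=0}^n\Gamma_{n,k}\Gamma_{n,k}^T,\qquad\chi_n=\max_{0\le t\le n}|\rho_{n,t}|^2_{\Pi_t}.$$

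In square-root coordinates, the Joseph form of the update gives $\Pi_n=P_n$. Then $\chi_n$ is the largest squared Mahalanobis distance between a filtered state and its smoothed version. Its mean under the model is $O(d+\log n)$, as shown in Section 3.4.

## 3 Main result

### 3.1 Main mathematical theorem

The notation $\tilde O$ hides powers of $\log(Nd/(\varepsilon\eta))$ and absolute constants. It hides no property of the system.

**Theorem 1 (Online gradients at near-cubic cost).** *Let $N\ge2$ and $0<\varepsilon,\eta\le1/2$. There is a randomized online algorithm for $N$ steps whose memory and amortized cost per step are $\tilde O(d^3/\varepsilon^2)$. At each step it answers up to three queries, each of the form $(W,0)$ with $W\succeq0$ or $(0,\lambda)$. For arbitrary system matrices and data, its answers $\hat G_n$ have the following properties.*

*(a) Closed loop. Inputs and queries may depend on earlier answers. With probability at least $1-\eta$, all answers satisfy*

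$$(1-\varepsilon)G_n(W,0)\preceq\hat G_n(W,0)\preceq(1+\varepsilon)G_n(W,0),\tag{3}$$

$$\|\hat G_n(0,\lambda)-G_n(0,\lambda)\|_*\le\varepsilon\sqrt{\chi_n}\sum_{0\le t\le n,\ r\mid t+1}|\Phi_{n,t}^T\lambda|_{\Pi_t},\tag{4}$$

*where $r\ge d$ is the block length of the algorithm.*

*(b) Open loop. If inputs and queries are fixed in advance, the answers are unbiased and*

$$\mathbb E\|\hat G_n(W,0)-G_n(W,0)\|_F^2\le\frac{\varepsilon^2}{d}(\operatorname{tr}W\Pi_n)^2,\tag{5}$$

$$\mathbb E\|\hat G_n(0,\lambda)-G_n(0,\lambda)\|_F^2\le\varepsilon^2\,\frac{\chi_n}{d}\,|\lambda|_{\Pi_n}^2.\tag{6}$$

Bound (3) covers every increasing differentiable function of $P_n$. It is relative in every direction, including those to which the filter is barely sensitive.

Bounds (4) and (6) compare the error with the size of the query. In (6), errors do not build up over time, even if the filter never forgets. In closed loop, forgetting gives a similar conclusion: if $\Phi_{n,t}\Pi_t\Phi_{n,t}^T\preceq\kappa^2e^{-2(n-t)/\tau}\Pi_n$ for all $t\le n$, the sum in (4) is at most $\kappa(1+\tau/r)|\lambda|_{\Pi_n}$.

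The algorithm compresses the first sum in (2) over dyadic time intervals. It stores the second sum as a full array, and uses the compressed first sum only to revise that array as measurements arrive. Each past term then takes part in only $O(\log N)$ compressions.

### 3.2 Exact gradients

**Theorem 2.** *(a) For arbitrary systems, a deterministic algorithm answers one query per step exactly, with $O(d^4)$ operations at every step and $O(d^4)$ memory.*

*(b) Suppose that $F_n,H_n,Q_n,R_n,U_n,V_n$ are constant for $n\ge1$, that $(F,H)$ is detectable, and that $Q\succ0$. Then $O(d^3)$ operations per step and $O(d^2)$ memory suffice, for any $P_0\succeq0$. The steady-state filter and the Schur and Frobenius forms of its transition matrix are computed once, beforehand.*

### 3.3 Numerical cost

The table gives the orders of magnitude when a gradient is required at every step $n$.

| Method | Operations per step | Memory |
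|---|---|---|
| Sensitivity equations [2] | $d^5$ | $d^4$ |
| Repeated backpropagation [1] | $nd^3$ | $nd^2$ |
| Theorem 1, accuracy $\varepsilon$ | $\tilde O(d^3/\varepsilon^2)$, amortized | $\tilde O(d^3/\varepsilon^2)$ |
| Theorem 2(a), exact | $d^4$ | $d^4$ |
| Theorem 2(b), exact, time-invariant | $d^3$ | $d^2$ |

### 3.4 Application to the energy (NLL) function

The three terms of (1) may partly cancel, so Theorem 1 does not directly give a relative error for the energy. We obtain one from a lower bound on the Fisher information that holds for all systems.

**Proposition 1.** *Let the system be fixed in advance, let the data follow its Gaussian model, and use square-root coordinates. Let $g_n$ be the gradient of the energy $\sum_{k\le n}l_k$. With the costs of Theorem 1, one can compute online estimates $\hat g_n$, unbiased given the data, such that $\mathbb E\|\hat g_n-g_n\|_F^2\le\varepsilon^2nm/5$ for $n\le N$. If $m\ge3$ and $n\ge2$, then*

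$$\mathbb E\|\hat g_n-g_n\|_F^2\le\varepsilon^2\,\mathbb E\|g_n\|_F^2 .$$

**Proof.** The innovations are independent. For $j>t$, the covariance between $x_t-\hat x_t$ and $z_j$ is $P_t\Phi_{j-1,t}^TF_j^TH_j^T$. Thus

$$P_t\rho_{n,t}=\mathbb E[x_t-\hat x_t\mid z_{t+1},\dots,z_n],$$

and $P_t^{1/2}\rho_{n,t}$ is centered Gaussian with covariance at most $I$. It follows that $\mathbb Ee^{\chi_n/4}\le(n+1)2^{d/2}$. By Jensen's inequality, $\mathbb E\chi_n\le2d+4\log(n+1)$.

Run the algorithm with accuracy $\varepsilon'$ on the queries (1), and let $\mathcal E_k$ be the error on $\nabla l_k$. Given the stored summaries, the mean of an answer is linear in the query (Appendix A.3). Given the past, $W^+-W^-$ and $\lambda$ have mean zero. So the $\mathcal E_k$ are martingale differences.

We have $\operatorname{tr}(W^+P_{k-1})\le m$. The vector $c_k$ is Gaussian with covariance $W^+$ and is independent of $\chi_{k-1}$. Applying (5) and (6) conditionally on the data gives

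$$\mathbb E\|\mathcal E_k\|_F^2\le\frac{3\varepsilon'^2}{d}\big(m^2+3m^2+4m\,\mathbb E\chi_{k-1}\big)\le12\varepsilon'^2m(3+4\log N).$$

The choice $\varepsilon'^2=\varepsilon^2/(60(3+4\log N))$ proves the first claim.

For the second, stack the normalized initial error and noises into a standard Gaussian vector $\xi$ with $2n+1$ blocks. The whitened innovations are $E\xi$, where $E$ has $nm$ orthonormal rows. The parameter $\Delta$ changes the covariance of $\xi$ to $I+\tilde\Delta$, where $\tilde\Delta$ repeats the blocks of $\Delta$ along the diagonal. With the projector $\mathcal P=E^TE$,

$$\langle g_n,\Delta\rangle=\operatorname{tr}(\mathcal P\tilde\Delta)-\xi^T\mathcal P\tilde\Delta\mathcal P\xi,\qquad
\mathbb E\langle g_n,\Delta\rangle^2=2\operatorname{tr}(\mathcal P\tilde\Delta\mathcal P\tilde\Delta).$$

The sum of $MXM$ over an orthonormal basis of symmetric matrices $M$ is $\frac12(X^T+(\operatorname{tr}X)I)$. Consequently,

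$$\mathbb E\|g_n\|_F^2=\sum_{k,l}\big[(\operatorname{tr}\mathcal P_{kl})^2+\operatorname{tr}(\mathcal P_{kl}^2)\big],$$

where $k,l$ range over pairs of blocks of the same type (process, measurement or initial).

The second terms sum to at least $-\|\mathcal P\|_F^2=-nm$. The traces of the $2n+1$ diagonal blocks sum to $nm$. By Cauchy–Schwarz,

$$\mathbb E\|g_n\|_F^2\ge\frac{(nm)^2}{2n+1}-nm\ge\frac{nm}{5}\qquad(m\ge3,\ n\ge2).\qquad\square$$

## 4 Lower bounds

An *algebraic machine* is a deterministic program with unlimited registers holding real numbers. An operation copies or outputs a register, or applies one of finitely many real-analytic functions to at most two registers, within its open domain. Examples are the four arithmetic operations, the square root and the logarithm. Branching and addressing may use comparisons and integer parts. Each time step takes finitely many operations.

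**Theorem 3.** *Take $m=1$, $Q=P_0=I$, $R=1$, $\hat x_0=0$ and $u_n=0$. Let the inputs be $(F_n,H_n,y_n)$, and let $l_n$ be the $n$-th term of the energy.*

*(a) Suppose an algebraic machine outputs $\partial l_n/\partial Q$ exactly at each step. For almost every input sequence and every $n\ge d^2+2$, it reads at least $(d(d+1)/2)^2$ previously stored numbers during step $n$. In particular, it performs at least $d^4/8$ operations in that step.*

*(b) There is a constant $c>0$ with the following property for $d\ge10$ and $0<\varepsilon\le c$. Suppose a randomized online algorithm returns $\partial l_n/\partial Q$ at $n=d^2+2$ with relative Frobenius error at most $\varepsilon$, with probability at least $9/10$, for each fixed input sequence with all $y_k=0$. Then it needs at least $c\,d^3\min(d,\varepsilon^{-2})$ bits of memory.*

Part (a) matches Theorem 2(a) in time and memory. In part (b), the query (1) reduces to $(W^+,0)$ and the explicit term is positive semidefinite, so (3) implies the required accuracy. Theorem 1 matches this bound for $\varepsilon\ge d^{-1/2}$, and Theorem 2(a) matches it for smaller $\varepsilon$. This comparison ignores logarithms, and it counts real numbers on one side and bits on the other.

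## 5 Conclusion

Running online does not force the $d^2$ overhead of the sensitivity equations. The overhead is of order $d$ for exact gradients, at most $\tilde O(\varepsilon^{-2})$ for the guarantees of Theorem 1, and constant in the time-invariant setting of Theorem 2(b).

These results are operation counts in exact arithmetic. We have not studied rounding errors or run experiments, and the logarithmic factors in Theorem 1 are not optimized. We leave open a lower bound on the time of approximate algorithms, and whether a bound like (6) can hold in closed loop without forgetting.

## A Appendix: Derivation of the main result

### A.1 Summaries and their transport

A *summary* is a pair of linear maps $\mathcal C:\mathbb R^{d\times d}\to\mathbb R^{q\times q}$ and $\mathcal M:\mathbb R^d\to\mathbb R^{q\times q}$. The *exact summary* of $J\subset\{0,\dots,t\}$ at time $t$ is

$$\mathcal C(W)=\sum_{k\in J}\Gamma_{t,k}^TW\Gamma_{t,k},\qquad\mathcal M(\lambda)=\sum_{k\in J}\Gamma_{t,k}^T\lambda\,\omega_{t,k}^T .$$

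For $k\le t\le n$, the definitions give

$$\Gamma_{n,k}=\Phi_{n,t}\Gamma_{t,k},\quad\rho_{n,k}=\rho_{t,k}+\Phi_{t,k}^T\rho_{n,t},\quad\omega_{n,k}=\omega_{t,k}+\Gamma_{t,k}^T\rho_{n,t}.\tag{7}$$

With $\Phi=\Phi_{n,t}$ and $\rho=\rho_{n,t}$, define the *transport* $\mathcal T_{n,t}(\mathcal C,\mathcal M)$ as the pair

$$W\mapsto\mathcal C(\Phi^TW\Phi),\qquad\lambda\mapsto\mathcal M(\Phi^T\lambda)+\mathcal C(\Phi^T\lambda\rho^T).\tag{8}$$

Transport is linear. By (7), it maps exact summaries to exact summaries, and $\mathcal T_{n,t}\mathcal T_{t,k}=\mathcal T_{n,k}$ on all summaries.

A list of $d\times q$ matrices $Z_i$ *represents* the map $\mathcal C(W)=\sum_iZ_i^TWZ_i$.

### A.2 Compression and evaluation

Let $0<\alpha,\eta'\le1/8$. Let $r$ be a power of two such that

$$r\ge Cq\alpha^{-2}\log^2(r/\eta'),\tag{9}$$

where $C$ is a large absolute constant.

To *compress* a list $Z_1,\dots,Z_{2r}$, draw an $r\times2r$ matrix $\Omega$ with independent $\mathcal N(0,1/r)$ entries, and return the $r$ matrices $\sum_j\Omega_{ij}Z_j$.

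**Lemma 1.** *Let $x(h,u)=(h^TZ_iu)_{i\le2r}$. With probability at least $1-\eta'$, all vectors $x=x(h,u)$ and $x'=x(h',u')$ satisfy*

$$|x^T(\Omega^T\Omega-I)x'|\le\alpha|x||x'|.\tag{10}$$

*The compressed list then represents a map $\mathcal C'$ with $(1-\alpha)\mathcal C(W)\preceq\mathcal C'(W)\preceq(1+\alpha)\mathcal C(W)$ for all $W\succeq0$.*

**Proof.** We use Warren's bound in the form given in [17]: $M\ge v$ real polynomials of degree at most $k$ in $v$ variables have at most $(8ekM/v)^v$ sign patterns in $\{-,0,+\}^M$. Apply it to

$$x_i,\qquad x_i^2-(j/r^2)^2|x|^2\qquad(i\le2r,\ 0\le j\le r^2),$$

which have degree at most four in $(h,u)$. There are $e^{O(q\log r)}$ patterns.

If two nonzero vectors $x$ have the same pattern, their normalizations differ by at most $r^{-2}$ in each coordinate. One representative per pattern therefore gives a net of radius $\sqrt{2r}/r^2$ for the normalized vectors.

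For a fixed pair of unit vectors, polarization and the chi-square tail bound give (10) with $\alpha/2$, except with probability $4e^{-c\alpha^2r}$. Also $\|\Omega\|\le3$, except with probability $e^{-cr}$. By (9), a union bound covers all pairs in the net. Passing from the net to all normalized vectors adds at most $16\sqrt{2r}/r^2\le\alpha/2$.

For the last claim, write $W=\sum_ah_ah_a^T$. Then $u^T\mathcal C(W)u=\sum_a|x(h_a,u)|^2$ and $u^T\mathcal C'(W)u=\sum_a|\Omega x(h_a,u)|^2$. $\square$

Evaluating a list of length $r$ directly costs $O(rd^3)$. The next lemma saves nearly a factor $d$.

**Lemma 2.** *Given a list of length at most $r$ and $W\succeq0$, one can compute an unbiased estimate of $\mathcal C(W)$ in $O(rd^2\log r)$ operations. Its mean squared Frobenius error is at most $9(\operatorname{tr}\mathcal C(W))^2/r$. With probability at least $1-\eta'$, it lies between $(1-\alpha)\mathcal C(W)$ and $(1+\alpha)\mathcal C(W)$.*

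**Proof.** Pad the list with zeros and factor $W=\Lambda\Lambda^T$. Let $\mathsf H$ be the orthogonal Hadamard matrix of size $r$. Draw independent signs $\sigma_i$ and standard Gaussian vectors $\xi_j$. Return $\sum_j\zeta_j\zeta_j^T$, where

$$Y_j=\sum_i\mathsf H_{ji}\sigma_iZ_i,\qquad\zeta_j=Y_j^T\Lambda\xi_j .$$

The fast Hadamard transform gives the stated cost.

Given the signs, the $\zeta_j$ are independent with covariances $\Sigma_j=Y_j^TWY_j$. Orthogonality gives $\sum_j\Sigma_j=\mathcal C(W)$, so the estimate is unbiased. Gaussian vectors and Rademacher sums of vectors satisfy $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$. Using both facts, the mean squared error is at most

$$\sum_j\mathbb E|\zeta_j|^4\le3\sum_j\mathbb E\|\Lambda^TY_j\|_F^4\le9(\operatorname{tr}\mathcal C(W))^2/r .$$

For the last claim, all $\zeta_j$ lie in the range of $\mathcal C(W)$. After a change of coordinates on that range, we may assume $\mathcal C(W)=I$, in dimension at most $q$.

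Rademacher sums in a Hilbert space satisfy $\mathbb P(|\sum\sigma_ia_i|\ge t)\le2\exp(-t^2/(2\sum|a_i|^2))$, see [18]. Apply this to $\Lambda^TY_j$. With probability at least $1-\eta'/2$,

$$\max_j\operatorname{tr}\Sigma_j\le\beta:=2(q/r)\log(4r/\eta').$$

Fix such signs. Hölder's inequality and the Gaussian moment bounds give $\mathbb E(\zeta_j\zeta_j^T)^p\preceq2^pp!\,\beta^{p-1}\Sigma_j$. For $|s|\le1/(4\beta)$, summing the exponential series yields

$$\log\mathbb Ee^{s\zeta_j\zeta_j^T}\preceq(s+8s^2\beta)\Sigma_j .$$

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp\sum M_j\le\operatorname{tr}\exp\sum\log\mathbb Ee^{M_j}$, see [19]. Markov's inequality with $s=\pm\alpha/(16\beta)$ now gives

$$\mathbb P\Big(\Big\|\sum_j\zeta_j\zeta_j^T-I\Big\|>\alpha\Big)\le2qe^{-\alpha^2/(32\beta)}\le\eta'/2,$$

by (9). $\square$

### A.3 The algorithm and its cost

Set $L=1+\lceil\log_2(N+1)\rceil$, $\alpha=\varepsilon/(4L)$ and $\eta'=\eta/(4(N+1)L)$. Choose $r=\tilde O(d/\varepsilon^2)$ satisfying (9).

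At time $n$, the binary expansion of $n+1$ partitions $\{0,\dots,n\}$ into at most $L$ dyadic intervals of decreasing lengths, called *active*. An active interval with right end $t$ stores a summary at time $t$, together with $\Phi_{n,t}$ and $\rho_{n,t}$. Each step updates these last two quantities, appends the interval $\{n\}$, and merges intervals of equal length until none remain. A merge transports the left summary to the right end and adds the right summary.

Intervals are stored in two ways.

- An interval of length less than $r$ stores its pairs $(\Gamma_{t,k},\omega_{t,k})$, and merges are exact by (7). When the length reaches $r$, we form the $dq^2$ coefficients of $\mathcal M$ and keep the $\Gamma_{t,k}$ as the list.
- An interval of length at least $r$ stores a list of $r$ matrices and the coefficients of $\mathcal M$. A merge applies (8), which replaces each left matrix $Z_i$ by $\Phi Z_i$. It then compresses the joined list with a fresh $\Omega$, leaving $\mathcal M$ unchanged.

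To answer a query, apply (8) to each active summary, add the results and apply $\operatorname{proj}$. For $(W,0)$, each term is estimated by Lemma 2 with fresh draws. For $(0,\lambda)$, the stored maps are evaluated exactly. This costs $O(rd^2)$ per interval, since $\Phi^T\lambda\rho^T$ has rank one.

A merge of the first kind costs $O(d^3)$ per element, hence $O(d^3\log r)$ per step on average. A merge of the second kind costs $O(d^4+rd^3+r^2d^2)=O(r^2d^2)$, and at most $(n+1)/r$ of them occur by time $n$. Queries cost $O(Lrd^2\log r)$, and the memory is $O(Lrd^2)$. This proves the cost claims.

### A.4 The error identity

Consider an interval $J$ at which a compression took place, with right end $t_J$. Let $\mathcal C_J$ be its map just before compression, and let $\mathcal D_J$ be the change caused by compression. Transports are linear and compose. The sum of the transported active summaries is therefore the exact summary of $\{0,\dots,n\}$ plus $\sum_J\mathcal T_{n,t_J}(\mathcal D_J,0)$.

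Before projection and before the use of Lemma 2, the errors on the two types of query are thus

$$\sum_J\mathcal D_J(W_J)\qquad\text{and}\qquad\sum_J\mathcal D_J(\lambda_J\rho_J^T),\tag{11}$$

where $W_J=\Phi_{n,t_J}^TW\Phi_{n,t_J}$, $\lambda_J=\Phi_{n,t_J}^T\lambda$ and $\rho_J=\rho_{n,t_J}$.

Let $X(h)$ be the matrix with rows $h^TZ_i$, for the list representing $\mathcal C_J$. Then

$$\mathcal D_J(hh'^T)=X(h)^T(\Omega^T\Omega-I)X(h'),\qquad\|X(h)\|_F^2=\operatorname{tr}\mathcal C_J(hh^T).\tag{12}$$

### A.5 Proof of Theorem 1(a)

Every compression and evaluation uses draws made after its input has been determined. Each therefore fails with conditional probability at most $\eta'$, even in closed loop. There are at most $4(N+1)L$ of them, so with probability at least $1-\eta$ none fails. Assume this from now on.

Transport and addition preserve two-sided bounds that hold for all $W\succeq0$. Each time index takes part in at most $L-1$ compressions and in one evaluation per query. Since $(1\pm\alpha)^L$ lies in $[1-\varepsilon,1+\varepsilon]$, induction gives (3). The same induction gives $\operatorname{tr}\mathcal C_J(hh^T)\le2|h|^2_{\Pi_{t_J}}$.

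By (10), the restriction of $\Omega^T\Omega-I$ between the column spaces of $X(h')$ and $X(h)$ has norm at most $\alpha$. So (12) implies

$$\|\mathcal D_J(\lambda_J\rho_J^T)\|_*\le\alpha\|X(\lambda_J)\|_F\|X(\rho_J)\|_F\le2\alpha\sqrt{\chi_n}\,|\lambda_J|_{\Pi_{t_J}}.$$

Each $t_J+1$ is a multiple of $r$, and at most $L$ intervals share a right end. Summing in (11) proves (4). $\square$

### A.6 Proof of Theorem 1(b)

All transports and queries are now deterministic. In the order of the compressions, the terms of (11) are martingale differences. Together with Lemma 2, this proves unbiasedness.

Fix $W'\succeq0$ and let $a=\operatorname{tr}\mathcal C(W')$, where $\mathcal C$ is any map produced by the algorithm. We claim that

$$\mathbb Ea^2\le(1+2/r)^L(\mathbb Ea)^2\le2(\mathbb Ea)^2.\tag{13}$$

Indeed, a compression turns $a=\|X\|_F^2$, for a suitable matrix $X$, into $\|\Omega X\|_F^2$. This has conditional mean $a$ and conditional variance at most $2a^2/r$. Transport only changes $W'$. Addition preserves a common bound on the ratio $(\mathbb Ea^2)^{1/2}/\mathbb Ea$, by Minkowski's inequality. Induction gives (13), since $r\ge3L$.

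For fixed vectors, $\mathbb E(x^T(\Omega^T\Omega-I)x')^2\le2|x|^2|x'|^2/r$. Apply this to each entry of (12), then use Cauchy–Schwarz and (13):

$$\mathbb E\|\mathcal D_J(\lambda_J\rho_J^T)\|_F^2\le\frac4r\,\mathbb E\operatorname{tr}\mathcal C_J(\lambda_J\lambda_J^T)\;\mathbb E\operatorname{tr}\mathcal C_J(\rho_J\rho_J^T)\le\frac{4\chi_n}{r}\sum_{k\in J}|\Gamma_{n,k}^T\lambda|^2 .$$

Each $k$ belongs to at most $L$ intervals $J$. The total variance is therefore at most $4L\chi_n|\lambda|^2_{\Pi_n}/r$.

For a query $(W,0)$, split $W_J$ into positive rank-one terms. The same estimate and Minkowski's inequality give

$$\mathbb E\|\mathcal D_J(W_J)\|_F^2\le\frac4r\Big(\sum_{k\in J}\operatorname{tr}\Gamma_{n,k}^TW\Gamma_{n,k}\Big)^2 .$$

These terms sum to at most $4L(\operatorname{tr}W\Pi_n)^2/r$. By Lemma 2 and (13), the evaluations add at most $18(\operatorname{tr}W\Pi_n)^2/r$. Finally, (9) gives $(4L+18)/r\le\varepsilon^2/d$, which proves (5) and (6). $\square$

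## B Appendix: Derivation of the exact algorithms

### B.1 Proof of Theorem 2(a)

Let $e_i$ be the coordinate vectors. Entry $(i,j)$ of the sum in (2) is $\langle W,T_{ij}^n\rangle+\lambda^T\mu_{ij}^n$, where

$$T^n_{ij}=\sum_{k\le n}\Gamma_{n,k}e_ie_j^T\Gamma_{n,k}^T,\qquad\mu^n_{ij}=\sum_{k\le n}\Gamma_{n,k}e_ie_j^T\omega_{n,k}.$$

By (7), with $\Phi=\Phi_{n,t}$ and $\rho=\rho_{n,t}$,

$$
\begin{aligned}
T^n_{ij}&=\Phi T^t_{ij}\Phi^T+\sum_{t<k\le n}(\Gamma_{n,k}e_i)(\Gamma_{n,k}e_j)^T,\\
\mu^n_{ij}&=\Phi(\mu^t_{ij}+T^t_{ij}\rho)+\sum_{t<k\le n}\Gamma_{n,k}e_ie_j^T\omega_{n,k}.
\end{aligned}
$$

The added matrices have rank one. Advancing a pair $(i,j)$ by up to $q$ steps therefore costs $O(d^3)$, the same order as advancing it by one step.

Store row $i$, meaning all pairs $(i,j)$, at its own time $t_i$, initially $0$. Advance it to the present whenever $n\equiv i\pmod q$. Also maintain $\Phi_{n,k},\rho_{n,k},\Gamma_{n,k},\omega_{n,k}$ for $\max(0,n-q)\le k\le n$. Each step then costs $O(d^4)$, and the memory is $O(d^4)$.

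To compute row $i$ of an answer, take $t=t_i$ and form $\Phi^TW\Phi+\Phi^T\lambda\rho^T$ and $\Phi^T\lambda$. Pair them with the stored $T^t_{ij}$ and $\mu^t_{ij}$. Then add the at most $q$ rows $e_i^T\Gamma_{n,k}^T(W\Gamma_{n,k}+\lambda\omega_{n,k}^T)$ with $k>t$, computed by vector–matrix products. This costs $O(d^3)$ per row, hence $O(d^4)$ in all. $\square$

### B.2 Proof of Theorem 2(b)

Under the assumptions, there is a steady-state filter with posterior covariance $\bar P$, gain $\bar K$, innovation covariance $\bar S$ and stable transition matrix $A=(I-\bar KH)F$. These depend smoothly on $\Delta$ near $0$. Let $\bar x_n$ and $\bar z_n$ be its estimates and innovations, started from $\hat x_0$.

Put $C=HF$ and $\Xi=P_0-\bar P$. Let $O$ solve $O=A^TOA+C^T\bar S^{-1}C$, and set

$$O_n=O-(A^T)^nOA^n,\qquad s_n=\sum_{k=1}^n(A^T)^{k-1}C^T\bar S^{-1}\bar z_k,\qquad\Xi_n=\Xi(I+O_n\Xi)^{-1}.$$

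The partitioned form [15] of the filter is

$$P_n=\bar P+A^n\Xi_n(A^T)^n,\qquad\hat x_n=\bar x_n+A^n\Xi_ns_n.\tag{14}$$

To verify it, first suppose $\Xi\succ0$, and split off an independent component $\beta\sim\mathcal N(0,\Xi)$ from $x_0$. Given $\beta$, the filter is in steady state, with estimates $\bar x_k+A^k\beta$ and innovations $\bar z_k-CA^{k-1}\beta$. The posterior of $\beta$ is therefore $\mathcal N(\Xi_ns_n,\Xi_n)$, which gives (14).

Computing the determinant of the data covariance in two ways also gives $\det(I+O_n\Xi)=\prod_{k\le n}\det S_k/\det\bar S$. These identities are rational in $P_0$ and the last expression is positive for $P_0\succeq0$. They thus extend to a neighborhood of every $P_0\succeq0$.

Let $\nu_k=(u_k,y_k)$. Define matrices $E,E'$ by

$$E\nu=(I-\bar KH)u+\bar Ky,\qquad E'\nu=C^T\bar S^{-1}(y-Hu)-A^TOE\nu .$$

We have $\bar x_k=A\bar x_{k-1}+E\nu_k$. Substituting $C^T\bar S^{-1}C=O-A^TOA$ in $s_n$ and telescoping gives

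$$\bar x_n=A^n\hat x_0+\sum_{k=1}^nA^{n-k}E\nu_k,\qquad
s_n=\sum_{k=1}^n(A^T)^{k-1}E'\nu_k+(A^T)^nO\bar x_n-O\hat x_0 .$$

Thus the past enters (14) only through the three polynomials

$$\tau^n,\qquad\sum_k\tau^{n-k}\nu_k,\qquad\sum_k\tau^{k-1}\nu_k,$$

whose coefficients do not depend on $\Delta$.

Let $p$ be the characteristic polynomial of $A$ at $\Delta=0$. By Cayley–Hamilton, $p(A(\Delta))^2$ vanishes to second order at $0$. Reducing the three polynomials modulo $p^2$ therefore changes neither the value nor the gradient of (14). The remainders have degree less than $2d$, and they are updated in $O(d^2)$ operations per step. We also keep the value of $A^n$.

It remains to backpropagate a query through these expressions. The two vector polynomials are evaluated by Horner's rule, with $O(d)$ matrix–vector products and $O(d)$ stored vectors. Derivatives through $\bar P$ and $O$ require discrete Lyapunov equations in $A$, solved in $O(d^3)$ operations from its Schur form [21]. Everything else is a fixed number of matrix operations, except for the remainder $\sum_ja_j\tau^j$ of $\tau^n$. Its adjoint derivative is

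$$\Lambda\mapsto\sum_ja_j\sum_{i<j}(A^T)^i\Lambda(A^T)^{j-1-i}.$$

Change basis so that $A^T$ becomes its Frobenius form $J$, which has at most $2d$ nonzero entries. Start from $X=Y=0$. For $j=2d-1,\dots,0$, set $X\leftarrow XJ+Y$ and then $Y\leftarrow JY+a_j\Lambda$. The final $X$ is the required sum, and each iteration costs $O(d^2)$. The total cost is $O(d^3)$ and the memory is $O(d^2)$. $\square$

## C Appendix: Derivation of the lower bounds

### C.1 A family of systems

Take all $y_k=0$, $H_k=0$ for $k<n$, $H_n=h^T$, $F_1=0$ and $F_n=I$. Put $\Psi_k=F_n\cdots F_{k+1}$, so that $\Psi_{n-1}=\Psi_n=I$. Any invertible matrices $\Psi_1,\dots,\Psi_{n-2}$ can be obtained by choosing $F_{k+1}=\Psi_{k+1}^{-1}\Psi_k$.

Here $z_n=0$ and $S_n=1+\sum_{k=1}^nh^T\Psi_kQ\Psi_k^Th$. At $Q=I$,

$$\frac{\partial l_n}{\partial Q}=\frac{T(h)}{1+\operatorname{tr}T(h)},\qquad T(h)=\sum_{k=1}^n\Psi_k^Thh^T\Psi_k.\tag{15}$$

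Let $\psi_k\in\mathbb R^{d^2}$ list the entries of $\Psi_k$ by rows, and let $\Theta=\sum_k\psi_k\psi_k^T$. Then

$$u^TT(h)u=(h\otimes u)^T\Theta(h\otimes u).\tag{16}$$

### C.2 Proof of Theorem 3(a)

Let $D=d(d+1)/2$. Write the output as $g(\pi,\iota)$, where $\pi$ collects the inputs before step $n$ and $\iota=(F_n,H_n,y_n)$. The function $g$ is real-analytic everywhere, because all $S_k\ge1$.

We first show that the Jacobian of

$$\pi\mapsto\big(g(\pi,\iota_1),\dots,g(\pi,\iota_D)\big)\tag{17}$$

has rank $D^2$ for some choice of $\pi,\iota_1,\dots,\iota_D$. Use the family of C.1, with $\iota_j=(I,h_j^T,0)$ and with the $h_jh_j^T$ forming a basis of the symmetric matrices. Since $n-2\ge d^2$, we can choose invertible $\Psi_1,\dots,\Psi_{n-2}$ that span $\mathbb R^{d\times d}$.

At this point, the map from these matrices to $\Theta$ is a submersion onto the symmetric matrices of size $d^2$. The linear map (16) from $\Theta$ to biquadratic forms in $(h,u)$ is onto. Such forms correspond bijectively to the tuples $(T(h_j))_{j\le D}$, which have $D^2$ coordinates. Finally, $T\mapsto T/(1+\operatorname{tr}T)$ is a local diffeomorphism. The rank is thus $D^2$.

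Now call *trace* the sequence of instructions, addresses and outcomes of comparisons and integer parts up to the end of step $n$. There are countably many traces. Suppose one of them reads only $s<D^2$ stored numbers during step $n$, and is followed on a set of inputs of positive measure.

Near a density point of that set, the trace defines an analytic function of the form $f(\sigma(\pi),\iota)$, where $\sigma(\pi)\in\mathbb R^s$ lists the stored numbers read. This function agrees with $g$ on a set of positive measure, hence on a product of open balls. For $\pi$ and all $\iota_j$ in these balls, the Jacobian of (17) has rank at most $s$.

Its minors of size $D^2$ are analytic in $(\pi,\iota_1,\dots,\iota_D)$ and vanish on an open set, so they vanish everywhere. This contradicts the first step. Each operation reads at most two registers, so at least $D^2/2\ge d^4/8$ operations are needed. $\square$

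### C.3 Proof of Theorem 3(b)

We encode random signs in the system, then decode them from the memory of the algorithm.

Let $d'=\lfloor d/2\rfloor$ and $s=\min(d',\lfloor c_0/\varepsilon^2\rfloor)$, where the constant $c_0$ is chosen below. We have $s\ge1$ when $\varepsilon\le\sqrt{c_0}$. Choose $\lfloor d'/s\rfloor$ pairs $(I_\ell,I'_\ell)$ of subsets of $\{1,\dots,d\}$, all disjoint and of size $s$. The set $\mathcal S=\bigcup_\ell I_\ell\times I'_\ell$ has at least $sd'/2$ elements.

*Encoding.* Draw independent signs $\sigma_{abij}$ for $(a,b)\in\mathcal S$ and $1\le i\le d'<j\le2d'$. Let $M$ be the symmetric matrix of size $d^2$ with entry $\sigma_{abij}$ at position $((a,i),(b,j))$ and at the transposed position, and zeros elsewhere.

Up to a permutation and zero blocks, $M$ is a direct sum of matrices $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, where each $X$ is an $sd'\times sd'$ matrix of independent signs. Such a matrix has norm at most $K\sqrt{sd}$ with probability at least $1-2e^{-sd}$, for an absolute constant $K\ge1$ [20, Theorem 4.4.5]. With $\gamma=1/(2K\sqrt{sd})$, we therefore have $\|\gamma M\|\le1/2$ with probability at least $0.99$.

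On this event, let $\Theta=8d(I+\gamma M)$, so that $\Theta\succeq4dI$. The fixed terms $\psi_{n-1}\psi_{n-1}^T+\psi_n\psi_n^T$ have norm $2d$. Subtracting them from $\Theta$ leaves a positive definite matrix $\Theta'$.

Take $\psi_1,\dots,\psi_{d^2}$ to be the columns of $\Theta'^{1/2}O$, with $O$ orthogonal. For almost every $O$, all the matrices $\Psi_k$ are invertible. So $\Theta$ is realized by a system of C.1 with $n=d^2+2$. Feed its first $n-1$ inputs to the algorithm. Outside the event, feed zeros.

*Decoding.* For each $(a,b)\in\mathcal S$, restart from the resulting memory state and run step $n$ with $h=e_a+e_b$. By (16),

$$T(h)=8d(2I+\gamma M^{ab}),$$

where $M^{ab}$ has entries $\sigma_{abij}$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. Its trace is zero. By (15), the gradient is thus a known multiple of $2I+\gamma M^{ab}$, whose squared Frobenius norm is at most $5d$.

Guess each $\sigma_{abij}$ from the sign of the corresponding output entry. If the relative error is at most $\varepsilon$, the number of wrong guesses is at most

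$$5d\varepsilon^2/\gamma^2\le20K^2c_0d^2\le d'^2/10,$$

for $c_0=1/(1800K^2)$. Over all $(a,b)$, the expected fraction of wrong guesses is at most $0.01+0.1+0.1<1/4$.

By Fano's inequality, the memory state carries at least $(1-h_2(1/4))\,|\mathcal S|\,d'^2$ bits of information on the signs, where $h_2$ is the binary entropy. This holds even conditionally on random bits supplied freely to the algorithm. Since $|\mathcal S|\,d'^2=\Omega(sd^3)$, the theorem follows. $\square$
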